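# A NONMONOTONE TRUST REGION ALGORITHM WITH NESTED SEARCH: R-SUPERLINEAR CONVERGENCE FOR SUBANALYTIC CONVEX FUNCTIONS THAT ATTAIN THEIR MINIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Gu applied a nonmonotone trust region method to the Moreau-Yosida regularization of a strongly convex function. They obtained superlinear convergence under semismoothness and a Dennis-Moré condition. We add to each iteration one evaluation of a nested one-dimensional search. The regularized objective then tends to the infimum for every closed proper convex function on $\Re^n$. If the function is subanalytic and attains its minimum, the error after $k$ iterations is at most $\exp(-\exp(ck^{1/(n+1)}))$ for large $k$, where $c>0$ depends on the problem. Each iteration costs three approximate proximal evaluations. No strong convexity, growth assumption, uniqueness of the minimizer or condition on the model matrices is needed. If the function is also finite, the search alone reaches accuracy $\epsilon$ with $O((\ln\ln(1/\epsilon))^{n+1})$ values of the function itself.

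**AMS Subject Classification:** 90C25, 90C30, 90C60, 03C64

**Key Words:** convex optimization, Moreau-Yosida regularization, trust region method, superlinear convergence, o-minimal structure

## 1. Introduction

Let $f:\Re^n\to\Re\cup\{+\infty\}$ be closed, proper and convex. We study the problem

$$\min_{x\in\Re^n}f(x),\tag{1}$$

and write $f^*$ for its infimum and $X^*$ for its solution set. For a fixed $\lambda>0$, the Moreau-Yosida regularization of $f$ is

$$F(x)=\min_{z\in\Re^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{2}$$

The minimizer in (2) is denoted by $p(x)$. The following facts are standard [14].

**Proposition 1.** *The function $F$ is finite, convex and differentiable. Its gradient $g(x)=(x-p(x))/\lambda$ is Lipschitz continuous with constant $1/\lambda$. The functions $F$ and $f$ have the same infimum and the same minimizers, and*

$$F(x)=f(p(x))+\frac\lambda2\|g(x)\|^2.$$

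*If $f$ is strongly convex, so is $F$.*

Problem (2) can usually be solved only approximately. An *evaluation at $x$ with tolerance $\epsilon$* produces a point $p^\alpha$ at which the objective of (2) is at most $F(x)+\epsilon$. We call this objective value $F^\alpha(x,\epsilon)$ and put $g^\alpha(x,\epsilon)=(x-p^\alpha)/\lambda$. The errors are bounded as follows [11].

**Proposition 2.** *For all $x$ and $\epsilon>0$,*

$$F(x)\le F^\alpha(x,\epsilon)\le F(x)+\epsilon,\qquad \|g^\alpha(x,\epsilon)-g(x)\|\le\sqrt{2\epsilon/\lambda}.$$

Zhao and Gu [26] used such evaluations in a nonmonotone version of the trust region method of Sagara and Fukushima [23]. Their Theorem 10 gives $g(x_k)\to0$ when $f$ is finite and strongly convex, a level set is bounded, and the model matrices $B_k$ grow slowly enough. Their Theorem 11 gives superlinear convergence if, in addition, $g$ is semismooth and the steps $p_k$ and tolerances $\epsilon_k$ satisfy

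$$\epsilon_k=o(\|p_k\|^2),\quad \|(B_k-V_k)p_k\|=o(\|p_k\|),\quad \|B_kp_k+g(x_k)\|=o(\|g(x_k)\|).\tag{3}$$

Here $V_k$ belongs to the Clarke Jacobian $\partial g(x_k)$. Conditions (3) are assumed there, not derived. Strong convexity also matters: for $f(x)=x^4$, even exact Newton steps on $F$ converge only linearly.

Other superlinear results likewise need regularity at the solution or a stronger oracle. The quasi-Newton analyses in [6, 20] use differentiability of $g$ at the solution. Semismooth Newton methods [11, 3] use generalized second derivatives. Lee and Wright [16] allow degenerate solutions, but use derivative matrices and a Hölderian error bound. The bundle-type methods in [18, 12] use higher derivatives of smooth pieces. Letting $\lambda\to\infty$, as in [22], changes the subproblem (2) itself.

For first-order oracles, linear or nearly linear rates are known under quadratic growth and additional structure [7, 25]. The closest result to ours is that of Charisopoulos and Davis [5]. Their subgradient method is superlinear for sharp semismooth functions whose optimal value is known. Over all Lipschitz convex functions, the worst-case number of first-order evaluations is of order $n\ln(1/\epsilon)$ [21].

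We replace regularity of the solution by a condition on how $f$ is defined. An *o-minimal structure* on the real field is a collection of subsets of the spaces $\Re^m$, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its members in $\Re$ are finite unions of points and intervals. A function is definable if its graph is, and first-order constructions such as partial minimization and differentiation preserve definability.

The structure is *polynomially bounded* if every definable function on $\Re$ is $O(t^m)$ as $t\to+\infty$, for some $m$. The semialgebraic sets form such a structure. So do the globally subanalytic sets, which include all bounded subanalytic sets [9]. We use three published results.

**Proposition 3.** *Fix a polynomially bounded o-minimal structure on the real field, and let $u:\Re^m\times\Re\to\Re$ be definable.*

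1. *(Uniform monotonicity [8, 9].) There is a definable family of finite sets $Z_y\subset\Re$, of bounded cardinality, such that $u(y,\cdot)$ is $C^1$, monotone and of constant sign on each component of $\Re\setminus Z_y$. The sign may be zero.*

2. *(Preparation [10, Theorem 2.1].) Finitely many definable sets $S_i$ cover $\Re^{m+1}$, and on $S_i$*
$$u(y,r)=a_i(y)\,|r-\theta_i(y)|^{\kappa_i}\,U_i(y,r),\qquad \tfrac12<U_i<\tfrac32.\tag{4}$$
*The functions $a_i,\theta_i,U_i$ and $t\mapsto t^{\kappa_i}$ are definable, and $r\ne\theta_i(y)$ on $S_i$.*

3. *(Łojasiewicz inequality [9].) If $h_1,h_2$ are continuous and definable on a compact set and $h_2$ vanishes wherever $h_1$ does, then $|h_2|\le C|h_1|^\theta$ for some $C,\theta>0$.*

Our main result is Theorem 11. Suppose that $X^*\neq\emptyset$ and that the bounded pieces of the epigraph of $f$ are definable in a polynomially bounded structure. Then our algorithm, with three evaluations per iteration, satisfies

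$$F(x_k)-f^*\le\exp\big(-\exp(ck^{1/(n+1)})\big)\tag{5}$$

for some $c>0$ and all large $k$. The convergence is thus R-superlinear in the number of evaluations. Definability is a common way to verify semismoothness [4], and here it also makes strong convexity and (3) unnecessary. We know of no earlier superlinear evaluation bound for this class. Since $c$ depends on $f$, there is no conflict with [21].

The new rate comes entirely from the added search. We keep the model steps so that the superlinear conclusion of [26] also remains available under its own hypotheses, which do not imply definability.

Several parts of the search have precedents. Minimizing one coordinate inside another is classical. Fitting a homogeneous model of unknown degree is due to Jacobson and Oksman [15]. Linear models on the two sides of a kink occur in the univariate methods of [17, 19], and a three-point test for noisy values occurs in [2]. Squaring a reduction factor after a success, and taking its square root after a failure, is Abbott's rule [1], which Sagraloff [24] applied to root clusters. Our contribution is a bound that is uniform over a definable family and tolerates errors proportional to the target accuracy. These two properties allow the search to be nested.

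Section 2 describes the algorithm. Section 3 proves its global and superlinear convergence.

## 2. Algorithm

We begin in one dimension. Let $\psi:\Re\to\Re$ be convex with Lipschitz constant $K$. Suppose that it has minimizers and that they all lie in $[a,b]$, where $a<b$. The available values satisfy

$$\psi(s)\le\tilde\psi(s)\le\psi(s)+\delta,\tag{6}$$

with otherwise arbitrary errors.

Put $d=b-a$, $s_+=b$ and $s_-=a$. Given $\rho\in(0,1/4]$, we construct three candidates for a minimizer. For each sign $\sigma$, compute

$$v_i^\sigma=\tilde\psi(s_\sigma+\sigma id),\qquad w_i^\sigma=\frac{\tilde\psi(s_\sigma+\sigma(i+\rho^2)d)-v_i^\sigma}{\rho^2},\qquad i=1,2,3.$$

Solve the linear system

$$q\,(v_i^\sigma-v_1^\sigma)-\tau\,(w_i^\sigma-w_1^\sigma)=i\,w_i^\sigma-w_1^\sigma,\qquad i=2,3,\tag{7}$$

for $(q,\tau)$, and set $m_\sigma=s_\sigma-\sigma\tau d$. System (7) expresses Euler's identity for a power of the distance to $m_\sigma$.

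Next, let $l_\sigma$ be the affine function with values $v_1^\sigma$ at $s_\sigma+\sigma d$ and $v_2^\sigma$ at $s_\sigma+2\sigma d$. The third candidate $m_0$ solves $l_+=l_-$. A candidate that is not uniquely determined is discarded. We write $\ln^+t=\max\{0,\ln t\}$.

**Algorithm 1.** (Interval Search)

Step 1. Set $L=4+\ln^+(K(b-a)/\delta)$ and $j=0$.

Step 2. Set $d=b-a$ and $\rho=L^{-2^j}$. If $\tilde\psi(s_\sigma+\sigma d)-\tilde\psi(s_\sigma)\le2\delta$ for some sign $\sigma$, return $s_\sigma$.

Step 3. Compute $m_+,m_-,m_0$, and set $r=\rho d/4$.

Step 4. If some candidate $m$ satisfies

$$\tilde\psi(m+2\sigma r)-\tilde\psi(m+\sigma r)>\delta\quad\text{for both signs }\sigma,\tag{8}$$

replace $[a,b]$ by $[m-2r,m+2r]$, increase $j$ by one, and go to Step 2.

Step 5. Set $m=(a+b)/2$. If $\tilde\psi(m+d/4)-\tilde\psi(m)>\delta$, set $b=m+d/4$. Otherwise, if $\tilde\psi(m-d/4)-\tilde\psi(m)>\delta$, set $a=m-d/4$. If neither holds, return $m$.

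Step 6. Replace $j$ by $\max\{j-1,0\}$ and go to Step 2.

We call $j$ the *level* of an iteration. An iteration is a *success* if (8) holds for a candidate, and a *failure* if it reaches Step 5.

Now let $G:\Re^n\to\Re$ be convex, with values available in the sense of (6) for any requested tolerance. Fix a starting point $x_1$ and put $\Omega(R)=x_1+[-R,R]^n$. Let $\Lambda=\Lambda(R)>0$ be a Lipschitz constant of $G$ on $\Omega(R)$. For $G=F$, Propositions 1 and 2 allow the choice

$$\Lambda(R)=\|g^\alpha(x_1,1)\|+\sqrt{2/\lambda}+\sqrt n\,R/\lambda.\tag{9}$$

Write $\Omega(R)=I_1\times\dots\times I_n$, and let $\pi_i$ be the projection onto $I_i$. For $z\in I_1\times\dots\times I_i$, let $G_i(z)$ be the minimum of $G$ over the points of $\Omega(R)$ whose first $i$ coordinates are $z$.

Given an accuracy $e>0$, put $\delta_i=5^{-i}e$. We define procedures $P_n,\dots,P_0$, each returning a point and a value. The procedure $P_n(z)$ returns $z$ and a value of $G(z)$ with tolerance $\delta_n$. The procedure $P_{i-1}(z)$ applies Algorithm 1 to

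$$\psi_z(s)=G_i(z,\pi_i(s))+2\Lambda|s-\pi_i(s)|,\tag{10}$$

with $[a,b]=I_i$, $K=2\Lambda$ and $\delta=\delta_i$. The first term of (10) is estimated by the value from $P_i(z,\pi_i(s))$. If Algorithm 1 returns $s$, then $P_{i-1}(z)$ returns the output of $P_i(z,\pi_i(s))$. We call $P_0$ the *cube search* on $\Omega(R)$ with accuracy $e$.

**Algorithm 2.** (Expanding Search)

Step 1. Set $R_1=1$, $\ell=1$ and $\bar v=+\infty$.

Step 2. Run the cube search with accuracy $e_\ell=2^{-2^\ell}$ on $\Omega(R_\ell)$ and on $\Omega(2R_\ell)$. Call the outputs $(z_\ell,v_\ell)$ and $(z_\ell',v_\ell')$.

Step 3. Let $(\bar z,\bar v)$ be an output of least value among all those obtained so far.

Step 4. If $v_\ell'<v_\ell-e_\ell$, set $R_{\ell+1}=2R_\ell$; otherwise set $R_{\ell+1}=R_\ell$. Increase $\ell$ by one and go to Step 2.

One pass through Steps 2–4 is a *stage*. Algorithm 2 can be suspended after any evaluation and resumed later.

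Finally, we combine this search with the trust region iteration of [26]. Its subproblem is

$$\min\ \phi_k(p)=g^\alpha(x_k,\epsilon_k)^Tp+\tfrac12p^TB_kp\quad\text{subject to}\quad\|p\|\le\Delta_k.\tag{11}$$

Its reference values follow the nonmonotone rule of Gu and Mo [13]:

$$D_1=F^\alpha(x_1,\epsilon_1),\qquad D_k=\mu D_{k-1}+(1-\mu)F^\alpha(x_k,\epsilon_k)\quad(k\ge2).$$

**Algorithm 3.** (Nonmonotone Trust Region Algorithm with Nested Search)

Step 1. Choose $x_1\in\Re^n$ and $\eta,\mu\in(0,1)$. Initialize Algorithm 2 with $G=F$ and (9). Set $k=1$.

Step 2. Choose $\epsilon_k>0$, $\Delta_k>0$ and a symmetric matrix $B_k$. Evaluate at $x_k$, compute $D_k$, and find a feasible point $p_k$ of (11) with $\phi_k(p_k)\le0$.

Step 3. If $D_k-F^\alpha(x_k+p_k,\epsilon_k)\ge-\eta\phi_k(p_k)$, accept the step and set $\hat x=x_k+p_k$. Otherwise set $\hat x=x_k$. Let $\hat v$ be the value $F^\alpha(\hat x,\epsilon_k)$ already computed.

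Step 4. Advance Algorithm 2 by one evaluation. Set $x_{k+1}=\bar z$ if $\bar v<\hat v$, and $x_{k+1}=\hat x$ otherwise.

Step 5. Increase $k$ by one and go to Step 2.

**Remark 1.** The rules for $\epsilon_k$, $\Delta_k$ and $B_k$ are arbitrary, so those of [26] may be used. Apart from one initial evaluation for (9), each iteration costs three evaluations. The algorithm needs no information about $f^*$, the distance to $X^*$, or the growth of $f$.

## 3. Global and Superlinear Convergence

The rate (5) rests on two assumptions.

**Assumption 1.** The set $X^*$ is nonempty.

**Assumption 2.** For every $R>0$, the set $\operatorname{epi}f\cap[-R,R]^{n+1}$ is definable in a polynomially bounded o-minimal structure on the real field.

Assumption 2 holds if the epigraph of $f$ is subanalytic. In particular, it holds for the sum of a real analytic convex function on $\Re^n$ and a closed proper semialgebraic convex function. This covers semidefinite programs, with the constraints written as an indicator function and no complementarity condition imposed. It also covers logistic regression with an $\ell_1$ or nuclear norm penalty.

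We first show that the interval search is correct for every convex function.

**Lemma 4.** *Throughout Algorithm 1, the interval $[a,b]$ contains all minimizers of $\psi$. The algorithm stops within $4L$ iterations, each using at most $31$ values. Its output $s$ satisfies $\psi(s)\le\min\psi+4\delta$.*

*Proof.* By (6), the inequality $\tilde\psi(t)-\tilde\psi(t')>\delta$ implies $\psi(t)>\psi(t')$. By convexity, no minimizer then lies at or beyond $t$, as seen from $t'$. Hence Steps 4 and 5 keep all minimizers in the interval. Let $s^*$ be one of them.

If Step 2 returns $s_\sigma$, then $\psi(s_\sigma+\sigma d)-\psi(s_\sigma)\le3\delta$. Since $|s_\sigma-s^*|\le d$, convexity gives $\psi(s_\sigma)-\psi(s^*)\le3\delta$. If Step 5 returns $m$, then $\psi(m\pm d/4)-\psi(m)\le2\delta$. Since $|m-s^*|\le d/2$, convexity gives $\psi(m)-\psi(s^*)\le4\delta$.

Every iteration that does not stop multiplies $d$ by at most $3/4$, and Step 2 stops as soon as $Kd\le\delta$. So there are at most $2+(L-4)/\ln(4/3)\le4L$ iterations. Steps 2, 3, 4 and 5 use at most $4$, $12$, $12$ and $3$ values, respectively. □

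The next lemma says that each member of a definable convex family is close to a power function, except near a bounded number of scales. These scales may vary arbitrarily from member to member.

**Lemma 5.** *Let $u_y:(0,\infty)\to[0,\infty)$, $y\in Y$, be a family of convex functions with $u_y(0+)=0$, definable in a polynomially bounded structure. There are constants $N$, $M_0$ and $\gamma\in(0,1]$, a finite set $Q\subset[1,\infty)$, and sets $Z_y\subset(0,\infty)$ of at most $N$ points, with the following property. If $M\ge M_0$, $u_y(d)>0$ and $Z_y\cap(d/M,dM)=\emptyset$, then for some $q\in Q$,*

$$\left|\frac{u_y(td)}{u_y(d)}-t^q\right|\le M^{-\gamma}\qquad\text{for all }t\in[1,5].\tag{12}$$

*Proof.* Extend $u(y,r)=u_y(r)$ by zero and apply Proposition 3(2). Let $Q_0$ consist of $0$ and the exponents $\kappa_i$. For $q\in Q_0$, put $W_{y,q}(r)=u_y(r)/r^q$.

Apply Proposition 3(1) to $u$, to the indicator functions of the sets $S_i$, and to the functions $rW_{y,q}'(r)$, taken to be zero where undefined. Let $Z_y$ consist of the positive exceptional points so obtained and the nonzero numbers $|\theta_i(y)|$. This family is definable and has bounded cardinality. Each component of $(0,\infty)\setminus Z_y$ lies in the fiber of some $S_i$. On each component, every $W_{y,q}$ is $C^1$ and monotone, and $r|W'_{y,q}(r)|$ is monotone.

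Call $(y,r)$ *$M$-separated* if $u_y(r)>0$ and $Z_y\cap(r/M,rM)=\emptyset$. Let $M>2$ and take such a pair. On $T=(2r/M,rM/2)$, formula (4) holds with a single index $i$, and there are two cases.

- If $|\theta_i(y)|\le r/M$, then $|t-\theta_i(y)|/t\in(1/2,3/2)$ for $t\in T$. Take $q=\kappa_i$.
- If $|\theta_i(y)|\ge rM$, then $|t-\theta_i(y)|/|\theta_i(y)|\in(1/2,3/2)$ for $t\in T$. Take $q=0$.

In either case $W=W_{y,q}$ satisfies $0<W(t)\le C_0W(r)$ on $T$, where $C_0=3^{1+\max_i|\kappa_i|}$. Since $W$ is monotone, its variation on $T$ is at most $C_0W(r)$.

Since $t|W'(t)|$ is monotone, it is at least $r|W'(r)|$ on one of the intervals $(2r/M,r)$ and $(r,rM/2)$. Integrating against $dt/t$ over that interval gives

$$r|W'(r)|\ln(M/2)\le C_0W(r).$$

With $\nu_y(r)=ru_y'(r)/u_y(r)$, this reads $|\nu_y(r)-q|\le C_0/\ln(M/2)$.

Now define, for $M>2$,

$$E(M)=\sup\{\operatorname{dist}(\nu_y(r),Q_0):\ (y,r)\text{ is $M$-separated}\},$$

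with $\sup\emptyset=0$. The function $E$ is definable and nonincreasing, and we have just shown that it tends to zero. The definable function $t\mapsto\inf\{M>2:E(M)\le1/t\}$ is therefore finite for $t>0$. By polynomial boundedness it is less than $t^m$ for large $t$, for some integer $m\ge1$. Hence

$$E(M)\le M^{-1/m}\qquad\text{for all large }M.$$

Finally, let $(y,d)$ be $M$-separated with $M$ large. Since $u_y$ is nondecreasing, $(y,r)$ is $(M/5)$-separated for every $r\in[d,5d]$. Thus $\nu_y$ is continuous on $[d,5d]$ and stays within $(M/5)^{-1/m}$ of the finite set $Q_0$. For large $M$ it stays that close to a single $q\in Q_0$. Convexity gives $\nu_y\ge1$, so $q\ge1$ for large $M$. Integration yields

$$\left|\ln\frac{u_y(td)}{u_y(d)}-q\ln t\right|\le(M/5)^{-1/m}\ln5,\qquad t\in[1,5].$$

All thresholds on $M$ are independent of $y$ and $d$. This proves (12) with $Q=Q_0\cap[1,\infty)$, $\gamma=1/(2m)$ and a sufficiently large $M_0$. □

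For the next two lemmas, let $\mathcal F$ be a family of convex functions on $\Re$, definable in a polynomially bounded structure. Each member is assumed to have a nonempty bounded set of minimizers.

**Lemma 6.** *There are constants $N_1$, $A\ge4$ and $\rho_0\in(0,1/4]$, depending only on $\mathcal F$, with the following property. For each $\psi\in\mathcal F$ and $\delta>0$ there is a set $Z\subset(0,\infty)$ of at most $N_1$ points such that an iteration of Algorithm 1 that reaches Step 3 is a success whenever*

$$\rho\le\rho_0\qquad\text{and}\qquad Z\cap(d\rho^A,d\rho^{-A})=\emptyset.\tag{13}$$

*Proof.* Let $s^*$ be the least minimizer of $\psi$, and put

$$u_\sigma(t)=\psi(s^*+\sigma t)-\psi(s^*),\qquad t>0.$$

As $\psi$ and $\sigma$ vary, these functions form a definable family to which Lemma 5 applies. Each $u_\sigma$ is convex and unbounded, so there is a unique $t_\sigma>0$ with $u_\sigma(t_\sigma)=\delta$.

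Let $Z$ consist of $t_+$, $t_-$ and the two exceptional sets that Lemma 5 assigns to $u_+$ and $u_-$. Put $N_1=2N+2$, $A=4/\gamma$ and $M=\rho^{-A}$. Take $\rho_0$ small enough that $M\ge M_0$, and assume (13). Below, the constants in $O(\cdot)$ depend only on $\mathcal F$.

Step 2 did not stop, so $\psi(s_\sigma+\sigma d)-\psi(s_\sigma)>\delta$ for both signs. Hence $u_\sigma(2d)>\delta$, that is, $t_\sigma<2d$. Condition (13) now forces $t_\sigma\le d/M$. By convexity, $u_\sigma(t)\ge\delta Mt/d$ for $t\ge d/M$. Since $M\ge\rho^{-4}$ and $r=\rho d/4$, we obtain

$$\alpha_\sigma:=u_\sigma(d)\ge\rho^{-4}\delta,\qquad u_\sigma(r)\ge\tfrac14\rho^{-3}\delta>2\delta.\tag{14}$$

Put $\tau_\sigma=|s_\sigma-s^*|/d$, which lies in $[0,1]$ by Lemma 4. By (6), (12) and (14), there are $q_\sigma\in Q$ such that

$$\left|\frac{\tilde\psi(s_\sigma+\sigma td)-\psi(s^*)}{\alpha_\sigma}-(t+\tau_\sigma)^{q_\sigma}\right|\le2\rho^4,\qquad t\in[1,4].$$

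Consequently, for $i=1,2,3$,

$$\frac{v_i^\sigma-\psi(s^*)}{\alpha_\sigma}=(i+\tau_\sigma)^{q_\sigma}+O(\rho^4),\qquad \frac{w_i^\sigma}{\alpha_\sigma}=q_\sigma(i+\tau_\sigma)^{q_\sigma-1}+O(\rho^2).\tag{15}$$

We show that some candidate is within $O(\rho^2d)$ of $s^*$.

Suppose first that $q_\sigma>1$ for some sign. Divide (7) by $\alpha_\sigma$. By (15), the result is an $O(\rho^2)$ perturbation of the same system formed from

$$\bar v_i=(i+\tau_\sigma)^{q_\sigma},\qquad\bar w_i=q_\sigma(i+\tau_\sigma)^{q_\sigma-1}.$$

Since $q_\sigma\bar v_i=(i+\tau_\sigma)\bar w_i$, the unperturbed system has the solution $(q_\sigma,\tau_\sigma)$. Its matrix is nonsingular, because the three distinct points $(\bar w_i,\bar v_i)$ lie on the strictly convex curve $v=(w/q_\sigma)^{q_\sigma/(q_\sigma-1)}$ and so are not collinear.

The inverse matrix is uniformly bounded, since $Q$ is finite and $\tau_\sigma$ ranges over a compact interval. For small $\rho_0$, system (7) therefore has a unique solution, and $\tau=\tau_\sigma+O(\rho^2)$. Thus $|m_\sigma-s^*|=O(\rho^2d)$.

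Suppose next that $q_+=q_-=1$. By (15), the function $l_\sigma$ has slope $\sigma\alpha_\sigma(1+O(\rho^4))/d$, and

$$l_\sigma(s^*)=v_1^\sigma-(1+\tau_\sigma)(v_2^\sigma-v_1^\sigma)=\psi(s^*)+O(\rho^4\alpha_\sigma).$$

Hence $l_+-l_-$ has slope $(\alpha_++\alpha_-)(1+O(\rho^4))/d$ and takes a value $O(\rho^4(\alpha_++\alpha_-))$ at $s^*$. For small $\rho_0$ its zero is unique, and $|m_0-s^*|=O(\rho^4d)$.

After a further reduction of $\rho_0$, some candidate $m$ satisfies $|m-s^*|\le r$ in both cases. Then $\sigma(m+\sigma r-s^*)\ge0$ for both signs, so convexity and (14) give

$$\psi(m+2\sigma r)-\psi(m+\sigma r)\ge u_\sigma(r)>2\delta.$$

By (6), the test (8) holds. □

Failures can thus occur only near finitely many scales. We now count them.

**Lemma 7.** *There is a constant $C$, depending only on $\mathcal F$, such that Algorithm 1 stops within $C\ln L$ iterations for every $\psi\in\mathcal F$, every admissible input and all errors satisfying (6).*

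*Proof.* If $L<1/\rho_0$, the bound follows from Lemma 4. Otherwise $\rho\le\rho_0$ in every iteration. Put $h_j=2^j\ln L$, so that a success at level $j$ lowers $\ln d$ by $h_j$.

An iteration that reaches Step 3 has $d>\delta/K$. If its level is $j\ge1$, it was preceded by a success at level $j-1$. Hence $h_{j-1}\le L$, and so $j\le J:=1+\log_2L$.

By Lemma 6, at a failure of level $j$ the number $\ln d$ lies in one of at most $N_1$ fixed intervals of length $2Ah_j$. Between two failures of level $j\ge1$ there is a success of level $j-1$, which lowers $\ln d$ by $h_j/2$. As $d$ never increases, there are at most $N_1(4A+1)$ failures at each level $j\ge1$.

Between two failures of level $0$, the number $\ln d$ falls by at least $\ln(4/3)$. There are thus at most $N_1(1+7A\ln L)$ failures at level $0$. Summing over $j\le J$ gives $O(\ln L)$ failures in total.

Each success raises the level by one, each failure lowers it by at most one, and the level never exceeds $J+1$. So the number of successes exceeds the number of failures by at most $J+1$. At most one further iteration stops in Step 2. □

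Because Lemma 7 is uniform over the family, it can be applied at every depth of the recursion.

**Lemma 8.** *The cube search on $\Omega(R)$ with accuracy $e$ returns $z\in\Omega(R)$ and $v$ such that*

$$G(z)\le v\le\min_{\Omega(R)}G+e.\tag{16}$$

*Put $\bar L=4+\ln^+(4\cdot5^n\Lambda R/e)$. The search uses at most $(125\bar L)^n$ evaluations, all with tolerance $5^{-n}e$. If the restriction of $G$ to $\Omega(R)$ is definable in a polynomially bounded structure, it uses at most $(C\ln\bar L)^n$ evaluations, where $C$ is independent of $e$ and of the evaluation errors.*

*Proof.* Each $G_i$ is convex and $\Lambda$-Lipschitz. So the function (10) is convex and $2\Lambda$-Lipschitz on $\Re$, its minimizers lie in $I_i$, and its minimum is $G_{i-1}(z)$.

We prove by downward induction that $P_i(z)$ returns a point $\zeta\in\Omega(R)$ with first $i$ coordinates $z$, and a value $v$, such that

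$$G_i(z)\le G(\zeta)\le v\le G_i(z)+\delta_i.$$

This is clear for $i=n$. If it holds for $i$, then the values used in $P_{i-1}(z)$ satisfy (6) with $\delta=\delta_i$. By Lemma 4, the output $s$ of Algorithm 1 satisfies

$$G_i(z,\pi_i(s))\le\psi_z(s)\le G_{i-1}(z)+4\delta_i.$$

The final call to $P_i$ adds at most $\delta_i$, and $5\delta_i=\delta_{i-1}$. This completes the induction, and $i=0$ gives (16).

Every run of Algorithm 1 has $L\le\bar L$. By Lemma 4, $P_{i-1}$ calls $P_i$ at most $124\bar L+1\le125\bar L$ times. In the definable case, the functions $\psi_z$ form a definable family for each $i$, and Lemma 7 reduces this number to $C\ln\bar L$. Multiplying over $i=1,\dots,n$ gives the two bounds. □

**Lemma 9.** *Let $\bar v_\ell$ be the value $\bar v$ after stage $\ell$ of Algorithm 2. Then $\bar v_\ell\to\inf G$. If $G$ attains its minimum, then*

$$\bar v_\ell\le\min G+2^{-2^\ell}\qquad\text{for all large }\ell,\tag{17}$$

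*only finitely many radii occur, and the first $\ell$ stages use $O(2^{n\ell})$ evaluations. If, in addition, the restriction of $G$ to each cube is definable in a polynomially bounded structure, these stages use $O(\ell^{n+1})$ evaluations.*

*Proof.* Put $\beta(R)=\min_{\Omega(R)}G$. Suppose that $R_\ell=R$ for all large $\ell$. Then $v_\ell'\ge v_\ell-e_\ell$ for all large $\ell$, and (16) gives $\beta(2R)\ge\beta(R)$ in the limit. A minimizer over $\Omega(R)$ is therefore a minimizer over $\Omega(2R)$, and it is interior to that cube. By convexity it is a global minimizer.

Thus either $R_\ell\to\infty$, or $R_\ell$ is eventually a constant $R$ with $\beta(R)=\min G$. In both cases the inequalities $\inf G\le\bar v_\ell\le\beta(R_\ell)+e_\ell$ show that $\bar v_\ell\to\inf G$.

Once $\Omega(R_\ell)$ contains a global minimizer, we have $v_\ell'\ge\min G\ge v_\ell-e_\ell$, and the radius is never doubled again. If $G$ attains its minimum, the radii are therefore bounded, and (17) follows.

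In that case only finitely many cubes occur, and $\bar L=O(2^\ell)$ at stage $\ell$. By Lemma 8, this stage costs $O(2^{n\ell})$ evaluations in general and $O(\ell^n)$ in the definable case. Summation gives the stated bounds. □

Global convergence now follows without strong convexity, bounded level sets or a bound on $B_k$.

**Theorem 10.** *Let $f$ be closed, proper and convex, and let $\{x_k\}$ be generated by Algorithm 3. Then $F(x_k)\to f^*$ and $f(p(x_k))\to f^*$. If $f^*$ is finite, then $g(x_k)\to0$. Under Assumption 1, there is $c>0$ such that $F(x_k)-f^*\le\exp(-ck^{1/n})$ for all large $k$.*

*Proof.* By Proposition 2 and (16), Step 4 of Algorithm 3 ensures that

$$F(x_{k+1})\le\min\{\hat v,\bar v\}.\tag{18}$$

Every stage of Algorithm 2 is finite, so Lemma 9 gives $F(x_k)\to f^*$. By Proposition 1, we have $f^*\le f(p(x))\le F(x)$ and, when $f^*$ is finite,

$$\|g(x)\|^2\le\frac2\lambda(F(x)-f^*).\tag{19}$$

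This proves the other two limits.

Under Assumption 1, let $\ell(k)$ be the number of stages completed before iteration $k$. Stage $\ell(k)+1$ is unfinished after $k-1$ evaluations of the search. Hence Lemma 9 gives $2^{\ell(k)}\ge c_1k^{1/n}$ for some $c_1>0$ and all large $k$. The rate follows from (17) and (18). □

We can now prove the main result.

**Theorem 11.** *Let $f$ be closed, proper and convex, and suppose that Assumptions 1 and 2 hold. Let $\{x_k\}$ be generated by Algorithm 3, with any choice of $B_k$, $\Delta_k$ and $\epsilon_k$. Then there is $c>0$ such that, for all large $k$,*

$$\max\{F(x_k)-f^*,\ \|g(x_k)\|\}\le\exp\big(-\exp(ck^{1/(n+1)})\big).\tag{20}$$

*If $X^*$ is bounded, the same bound holds for $\operatorname{dist}(x_k,X^*)$. In particular, each of these errors converges to zero R-superlinearly, and accuracy $\epsilon$ is reached after $O((\ln\ln(1/\epsilon))^{n+1})$ evaluations as $\epsilon\to0$.*

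*Proof.* Fix a cube $\Omega$. By Proposition 1, the functions $p(x)$ and $f(p(x))$ are continuous, and hence bounded on $\Omega$. For sufficiently large $R$ and all $x\in\Omega$, we therefore have

$$F(x)=\min\Big\{t+\frac1{2\lambda}\|z-x\|^2:\ (z,t)\in\operatorname{epi}f\cap[-R,R]^{n+1}\Big\}.$$

By Assumption 2, the restriction of $F$ to $\Omega$ is definable in a polynomially bounded structure.

The last bound of Lemma 9 now gives $\ell(k)\ge c_1k^{1/(n+1)}$ for some $c_1>0$ and all large $k$. By (17) and (18),

$$F(x_k)-f^*\le2^{-2^{\ell(k)}}\qquad\text{for all large }k.$$

Together with (19), this proves (20) for any $c<c_1\ln2$.

If $X^*$ is bounded, so are the level sets of the convex function $F$. Then $X^*$ and all the iterates lie in one cube. Proposition 3(3) gives

$$\operatorname{dist}(x,X^*)\le C(F(x)-f^*)^\theta$$

on that cube, and the bound for the distance follows for the same $c$.

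Finally, $\exp(ck^{1/(n+1)})/k\to\infty$, so the $k$-th root of the right side of (20) tends to zero. This is R-superlinear convergence. The evaluation bound follows from (20) and Remark 1. □

Theorem 11 counts an approximate solution of (2) as one evaluation. When $f$ is finite, as in [26], these subproblems can be avoided altogether.

**Corollary 12.** *Let $f:\Re^n\to\Re$ be convex and satisfy Assumptions 1 and 2. Using only values of $f$, Algorithm 2 with $G=f$ finds a point $\bar z$ with $f(\bar z)-f^*\le\epsilon$ after $O((\ln\ln(1/\epsilon))^{n+1})$ evaluations as $\epsilon\to0$. The implied constant depends on $f$ and $x_1$.*

*Proof.* Let $U$ be the largest value of $f$ at a vertex of $\Omega(2R)$. By convexity and the symmetry of this cube, $2f(x_1)-U\le f\le U$ on it. The ball of radius $R$ about any point of $\Omega(R)$ lies in $\Omega(2R)$. Hence

$$\Lambda(R)=1+2(U-f(x_1))/R$$

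is a Lipschitz constant of $f$ on $\Omega(R)$. Computing it costs $2^n+1$ values for each of the finitely many radii that occur.

Since $f$ is bounded on each cube, Assumption 2 makes its restriction to that cube definable. The claim follows from (16) and Lemma 9. □

It remains to check that the added search preserves the superlinear conclusion of [26] when $f$ need not be definable. The argument is the classical one for semismooth equations, and we claim no novelty for it.

**Theorem 13.** *Let $f$ be closed, proper and strongly convex, with minimizer $x^*$, and let $g$ be semismooth at $x^*$. Suppose that (3) holds along an infinite set of iterations of Algorithm 3 whose steps are accepted. Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$ along that set.*

*Proof.* Let $\omega>0$ be a modulus of strong convexity of $F$, and put $d_k=x_k-x^*$. Theorem 10 gives $d_k\to0$. Also $\|V_kp\|\ge\omega\|p\|$ for all $p$.

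By (3), we have $V_kp_k+g(x_k)=o(\|p_k\|)+o(\|g(x_k)\|)$. It follows that $\|p_k\|=O(\|g(x_k)\|)=O(\|d_k\|)$. Semismoothness gives $g(x_k)=V_kd_k+o(\|d_k\|)$. Therefore $V_k(d_k+p_k)=o(\|d_k\|)$, and so $\|d_k+p_k\|=o(\|d_k\|)$.

By (18) and Propositions 1 and 2,

$$\frac\omega2\|d_{k+1}\|^2\le F(x_{k+1})-f^*\le\frac1{2\lambda}\|d_k+p_k\|^2+\epsilon_k=o(\|d_k\|^2).\qquad\square$$

**Remark 2.** Theorem 11 is an asymptotic result in fixed dimension. Its constants are not explicit, and the cost of the nested search grows exponentially with $n$, so we make no claim of practical efficiency. It gives an R-rate and does not assert a Q-rate. For sharp problems with known optimal value and the regularity assumed in [5], that method needs only $O(n\ln\ln(1/\epsilon))$ subgradient evaluations asymptotically. We do not know whether the exponent $n+1$ can be reduced to $1$ under Assumptions 1 and 2 alone.

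## References

[1] J. Abbott, Quadratic interval refinement for real roots, *ACM Commun. Comput. Algebra*, **48** (2014), 3-12.

[2] A. Agarwal, D.P. Foster, D. Hsu, S.M. Kakade, A. Rakhlin, Stochastic convex optimization with bandit feedback, *SIAM J. Optim.*, **23** (2013), 213-240.

[3] A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos, C. Sirotenko, LeAP-SSN: A semismooth Newton method with global convergence rates, arXiv:2508.16468 (2025).

[4] J. Bolte, A. Daniilidis, A. Lewis, Tame functions are semismooth, *Math. Prog.*, **117** (2009), 5-19.

[5] V. Charisopoulos, D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611 (2022).

[6] X. Chen, M. Fukushima, Proximal quasi-Newton methods for nondifferentiable convex optimization, *Math. Prog.*, **85** (1999), 313-334.

[7] D. Davis, L. Jiang, A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, arXiv:2205.00064 (2022).

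[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press (1998).

[9] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84** (1996), 497-540.

[10] L. van den Dries, P. Speissegger, O-minimal preparation theorems, In: *Model Theory and Applications*, Quaderni di Matematica, **11** (2002), 87-116.

[11] M. Fukushima, L. Qi, A globally and superlinearly convergent algorithm for nonsmooth convex minimization, *SIAM J. Optim.*, **6** (1996), 1106-1120.

[12] B. Gebken, M. Ulbrich, Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models, arXiv:2603.23236 (2026).

[13] N. Gu, J. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, *Comput. Math. Appl.*, **55** (2008), 2158-2172.

[14] J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms*, Springer-Verlag, Berlin (1993).

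[15] D.H. Jacobson, W. Oksman, An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions, *J. Math. Anal. Appl.*, **38** (1972), 535-552.

[16] C.-p. Lee, S.J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470 (2026).

[17] C. Lemaréchal, R. Mifflin, Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions, *Math. Prog.*, **24** (1982), 241-256.

[18] A. Lewis, C. Wylie, A simple Newton method for local nonsmooth optimization, arXiv:1907.11742 (2019).

[19] R. Mifflin, J.-J. Strodiot, A rapidly convergent five-point algorithm for univariate minimization, *Math. Prog.*, **62** (1993), 299-319.

[20] R. Mifflin, D. Sun, L. Qi, Quasi-Newton bundle-type methods for nondifferentiable convex optimization, *SIAM J. Optim.*, **8** (1998), 583-603.

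[21] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley and Sons (1983).

[22] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877-898.

[23] N. Sagara, M. Fukushima, A trust region method for nonsmooth convex optimization, *J. Indust. Manage. Optim.*, **1** (2005), 171-180.

[24] M. Sagraloff, When Newton meets Descartes: A simple and fast algorithm to isolate the real roots of a polynomial, In: *Proceedings of ISSAC 2012*, ACM (2012), 297-304.

[25] Z. Zhang, S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465 (2025).

[26] Y. Zhao, N. Gu, Solving nonsmooth convex optimization with a nonmonotone trust region algorithm, *Int. J. Pure Appl. Math.*, **44** (2008), 311-325.
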